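\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large \bf Quarter-wave stacks and resonances of maximal decay\\[2mm] in optical cavities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{0.5cm}

\noindent {\bf Abstract.} We ask how fast a resonance of a given frequency $\alpha>0$ can decay in a one-sided 1-D optical cavity with permittivity $\ep_1\le\ep(s)\le\ep_2$. The permittivity of the outer medium is assumed to lie outside $[\ep_1,\ep_2]$; otherwise the decay rate is unbounded at every high frequency. For an explicit arithmetic progression of frequencies we solve the problem exactly, for any contrast: the unique global maximizer is a quarter-wave stack. At all high frequencies the maximal decay rate equals $\pi^{-1}|\ln(r_2/r_1)|\,\alpha$ up to an exponentially small term, whose sharp exponent is found. Here $r_1$ and $r_2$ are the Fresnel reflection coefficients between the two extreme materials and the outer medium. This gives a sharp lower bound on the Q-factor. At high frequencies, admissible resonances fill the resulting sector up to exponentially thin margins, while the eigenvalues of Karabash's nonlinear problem accumulate only in the directions of its two sides.

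\vspace*{0.5cm}

\section{Introduction}

A standing wave in an open optical cavity is described by a complex number $\om=\alpha-\ii\beta$, called a resonance or a quasi-normal (QN) eigenvalue. The wave has frequency $\alpha$, decay rate $\beta$ and Q-factor $Q=\alpha/(2\beta)$. Once the length of the cavity and the range of available materials are fixed, the QN eigenvalues of all possible designs form a subset $\Sigma$ of the lower half-plane. High-Q design is concerned with the edge of $\Sigma$ that faces the real axis. This paper is about the opposite edge: how leaky can a cavity be?

Karabash \cite{Ka13} defined both local minimizers and local maximizers of the decay rate for a fixed frequency. Developing \cite{Ka13a}, he showed that their modes solve one and the same nonlinear eigenvalue problem. Most related work deals with minimization. Osting and Weinstein \cite{OW13} connected long-lived resonances with Bragg structures. Karabash, Logachova and Verbytskyi proved that the nonimaginary part of the boundary of $\Sigma$ lies in the nonlinear spectrum \cite{KLV17}, and they studied extremal resonances on the imaginary axis \cite{KLV17b}. The closest work is that of Karabash, Koch and Verbytskyi \cite{KKV20}, who reduced the minimization to minimum-time control of a Riccati equation. They identified its abnormal extremals with quarter-wave stacks, and showed that these can be time-optimal only for exceptional values of $\arg\om$. They also gave the first explicit nonimaginary resonance of minimal decay, which is produced by a single half-wave layer. Cox and Zuazua \cite{CZ95} maximized the decay rate of a damped string, but their functional concerns the slowest of all modes and not a resonance of prescribed frequency. We know of no earlier sharp upper bound on $\beta$ for a frequency $\alpha\neq0$ under pointwise constraints on the permittivity.

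We obtain such bounds when the permittivity of the outer medium lies outside the admissible range. The main result, Theorem \ref{t exact}, gives the maximal decay rate and the unique maximizer for an infinite arithmetic progression of frequencies. The maximizer is a quarter-wave stack, the structure normally used to confine light. It follows that the least possible Q-factor at the frequency $\alpha$ has a finite positive limit as $\alpha\to\infty$, namely
\[
Q_*=\frac{\pi}{2\,|\ln(r_2/r_1)|},\qquad r_j=\frac{n_j-n_\infty}{n_j+n_\infty}.
\]
Here $n_1<n_2$ are the extreme admissible refractive indices and $n_\infty$ is the outer index. For example, let $n_1=1.45$, $n_2=2.3$ and $n_\infty=1$. The least Q-factors at the first two frequencies of the progression are about $0.93$ and $1.78$, and $Q_*\approx2.06$.

The bound describes individual cavities too. The resonances of a cavity with finitely many homogeneous layers lie in a horizontal strip \cite{AK19}. We show that the resonances of a Baire-generic measurable cavity go to infinity in every direction of the sector $Q\ge Q_*$, and in no other direction of the fourth quadrant.

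The problem is stated in Section \ref{s set}. In Section \ref{s ric} we bound $\beta/\alpha$ in terms of the number of half-turns made by the admittance of the mode. It then remains to exclude cavities whose admittance rotates too slowly. Section \ref{s lay} expresses slow rotation through delays of the interfaces, and Section \ref{s exact} shows that these delays cannot add up to a full turn. High frequencies are treated in Section \ref{s high}.

The Riccati formulation, the conserved quantity (\ref{e h}) and the separation of the cases in which it does or does not vanish come from \cite{KKV20}. That paper also uses a logarithmic phase related to our $w$ and bounds the widths of layers. Lemma \ref{l half} is a counterpart of the classical description of the controllable region of a planar linear system by a periodic bang-bang orbit, see \cite{HLQ02}.

\section{The cavity model and the maximization problem}\label{s set}

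We use the model of \cite{Ka13} with the speed of light equal to $1$. The cavity occupies the slab $0<s<l$, between a perfect mirror and a homogeneous medium of permittivity $\ep_\infty\ge1$. It is \emph{admissible} if its permittivity $\ep$ is measurable and $\ep_1\le\ep\le\ep_2$, where $1\le\ep_1<\ep_2$ are fixed. We put $n_j=\sqrt{\ep_j}$ for $j=1,2,\infty$. A number $\om$ is a \emph{QN eigenvalue} of $\ep$ if the problem
\begin{equation}\label{e ep}
E''=-\om^2\ep E,\qquad E(0)=0,\qquad E'(l)=\ii\om n_\infty E(l)
\end{equation}
has a nontrivial solution, called a \emph{mode}. If $\ep$ is admissible, $\{\om,\ep\}$ is then an \emph{admissible pair}, and $\Sigma$ is the set of all such $\om$. This set lies in the open lower half-plane and is symmetric about the imaginary axis. Throughout the paper,
\[
\om=\alpha-\ii\beta,\qquad \alpha>0,\qquad \ga=\beta/\alpha=1/(2Q).
\]

Our problem is to \emph{find $\beta_{\max}(\alpha)=\sup\{\beta:\alpha-\ii\beta\in\Sigma\}$ and the cavities that attain it.} We always assume that
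\begin{equation}\label{e mis}
\ep_\infty\notin[\ep_1,\ep_2].
\end{equation}
The need for this assumption is explained at the end of Section \ref{s exact}.

An admissible pair is a \emph{local extremizer} if its decay rate is minimal or maximal among the admissible pairs of the same frequency that are close to it in $\CC\times L^\infty$. We call an admissible pair \emph{extremal} if it has a mode $E$ such that, almost everywhere,
\begin{equation}\label{e sw}
\ep=\ep_2\ \text{ where }\im E^2>0,\qquad \ep=\ep_1\ \text{ where }\im E^2<0 .
\end{equation}
The system (\ref{e ep}), (\ref{e sw}) is the nonlinear eigenvalue problem of \cite{Ka13}. Its eigenvalues are described there by the zeros of a function $W$.

\begin{lemma}[{\cite[Section 3.2 and Theorem 5]{Ka13}}]\label{l Ka}
The set $\Sigma$ is closed. Every local extremizer is an extremal pair.
\end{lemma}

For measurable $\ep$ the second statement is only sketched in \cite{Ka13} (see also \cite{KLV17}), so we include a short argument. Let $\psi$ solve $\psi''=-z^2\ep\psi$, $\psi(0)=0$, $\psi'(0)=1$. The function $F(z;\ep)=\ii zn_\infty\psi(l)-\psi'(l)$ is analytic on $\CC\times L^\infty$, and its zeros are the QN eigenvalues. At a zero $\om$, its derivative in a direction $v\in L^\infty$ is $\om^2\psi(l)^{-1}\int_0^l\psi^2v\,\dd s$. As $\ep+v$ runs over admissible cavities, these numbers form a convex set containing $0$.

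Suppose that $0$ is an interior point of this set. Choose three such directions whose derivatives span a triangle around $0$. For small $\delta>0$, the map $v\mapsto F(\om;\ep+\delta v)$ on their convex hull has nonzero degree with respect to $0$. This remains true when $\om$ is replaced by any nearby $z$, so the pair is not a local extremizer. Hence for a local extremizer the convex set has a supporting line at $0$. That is, some mode $E=e^{\ii\theta}\psi$ satisfies $\int_0^lv\im E^2\,\dd s\le0$ for all such $v$, which gives (\ref{e sw}). \qed

\section{Admittance of a QN mode}\label{s ric}

\subsection{The Riccati equation and quarter-wave stacks}

From now on $s$ is measured in units of $1/\alpha$, so the cavity has length $L=\alpha l$. Put $k=\ga+\ii$ and $H=E'/k$. Then $E'=kH$ and $H'=k\ep E$. Consider a nontrivial solution with $E(0)=0$, and let $P=\re(H\overline E)$. We have
\begin{equation}\label{e P}
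P'=\ga\,(\ep|E|^2+|H|^2),\qquad \big(\im(E'\overline E)\big)'=2\ga\ep|E|^2 .
\end{equation}
So for $s>0$ the function $E$ has no zeros, $\arg E$ is strictly increasing, and the \emph{admittance} $Y=H/E$ has positive real part. It satisfies
\begin{equation}\label{e ric}
Y'=k(\ep-Y^2),\qquad Y(0)=\infty,
\end{equation}
and $\om$ is a QN eigenvalue exactly when $Y(L)=n_\infty$. Since $Y\sim1/(ks)$ as $s\to0$, we have $\im Y<0$ for small $s>0$. Put $I=[n_1,n_2]$. By (\ref{e ric}),
\begin{equation}\label{e cross}
\im Y\text{ strictly increases when $Y$ passes $(0,n_1)$, and strictly decreases when it passes }(n_2,\infty).
\end{equation}

In a homogeneous layer of index $n$, the ratio $(Y-n)/(Y+n)$ is a constant multiple of $e^{-2nks}$. Unless $Y\equiv n$, the real values of $Y$ therefore recur at distances of exactly $\pi/(2n)$. A layer of this thickness is a \emph{quarter-wave layer}. It takes a value $y$ of the admittance to
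\[
f_n(y)=n\,\frac{ty+n}{y+tn},\qquad\text{where } t=\tanh\frac{\pi\ga}2 .
\]
Put $\rho=n_1/n_2$, $\lambda=\sqrt\rho$, $\nu=\sqrt{n_1n_2}$ and
\[
x(y)=\min\{y/\nu,\ \nu/y,\ \lambda\}\quad(0<y\le\infty),\qquad x_\infty=x(n_\infty).
\]
Thus $x(y)=\lambda$ exactly when $y\in I$, and $0<x_\infty<\lambda$ by (\ref{e mis}). Both extreme layers are described by one map $g=g_\ga$:
\begin{equation}\label{e fg}
f_{n_1}(y)=\nu\,g(\nu/y),\qquad f_{n_2}(y)=\frac{\nu}{g(y/\nu)},\qquad g(x)=\lambda\,\frac{t+\lambda x}{1+t\lambda x}.
\end{equation}
This map is increasing and concave for $x\ge0$. On $[0,\lambda]$ it equals $\lambda\tanh(\pi\ga/2+\artanh\lambda x)$, so there it takes values in $(0,\lambda)$ and has a positive derivative in $\ga$. Its fixed points are $a=a(\ga)\in(0,\lambda)$ and $-1/a$, where
\begin{equation}\label{e a}
\frac{\pi\ga}2=\artanh\frac a\lambda-\artanh\lambda a,\qquad q=q(\ga):=g'(a)=\frac{\rho-a^2}{1-\rho a^2}\in(0,\rho).
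\end{equation}
Note that $a'(\ga)>0$ and $q'(\ga)<0$. Since $g$ is a M\"obius map, it is linearized by the decreasing function
\begin{equation}\label{e u}
u(x)=\frac{a-x}{a(1+ax)}:\qquad u(g(x))=q\,u(x),\qquad u(0)=1 .
\end{equation}
By (\ref{e a}), the root $\ga_*$ of the equation $a(\ga)=x_\infty$ and the number $q_*=q(\ga_*)$ are given by
\begin{equation}\label{e star}
\ga_*=\frac1\pi\left|\ln\frac{r_2}{r_1}\right|,\qquad
\ln\frac1{q_*}=\left|\ln\frac{n_2(\ep_1-\ep_\infty)}{n_1(\ep_2-\ep_\infty)}\right| .
\end{equation}

Consider $m$ quarter-wave layers with indices $n_1,n_2,n_1,\dots$, counted from the mirror. Their total thickness is
\[
L_m=\frac\pi2\left(\frac{\lceil m/2\rceil}{n_1}+\frac{\lfloor m/2\rfloor}{n_2}\right).
\]
At the frequency $\alpha_m=L_m/l$ they fill the slab exactly. We denote this cavity by $\ep^{[m]}$. Let $\MM$ be the set of odd positive integers if $n_\infty<n_1$, and the set of even positive integers if $n_\infty>n_2$. The frequencies $\alpha_m$, $m\in\MM$, form an arithmetic progression.

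The iterate $g_\ga^m(0)$ strictly increases from $0$ to $\lambda$ as $\ga$ goes from $0$ to $\infty$. We define $\ga_m$ as the unique root of
\begin{equation}\label{e gam}
g_\ga^m(0)=x_\infty ,
\end{equation}
which is an algebraic equation for $t$. For fixed $\ga$ the iterates strictly increase to $a(\ga)$, so $\ga_m$ strictly decreases to $\ga_*$. By (\ref{e fg}), \emph{for $m\in\MM$ the number $\om_m=\alpha_m(1-\ii\ga_m)$ is a QN eigenvalue of $\ep^{[m]}$.}

\subsection{Half-turns and the order of an admissible pair}

An interval $(s',s'')$ is a \emph{lower half-turn} if $\im Y<0$ in it and $Y(s'),Y(s'')\in(0,\infty]$. \emph{Upper half-turns} are defined in the same way with $\im Y>0$.

\begin{lemma}\label{l half}
Let $\ep$ be admissible, and let $(s',s'')$ be a half-turn with $Y(s'')\notin I$. Then
\[
x(Y(s''))\ge g\big(x(Y(s'))\big).
\]
Equality is possible only if, almost everywhere in $(s',s'')$, $\ep=\ep_1$ for a lower half-turn and $\ep=\ep_2$ for an upper one.
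\end{lemma}

To prove this, put $j=1$ and $Y=n_1\coth w$ in the lower case, and $j=2$ and $Y=n_2\tanh w$ in the upper case. Here $\re w>0$ and $0<\im w<\pi/2$. In both cases $w'=n_jk(\ep-Y^2)/(\ep_j-Y^2)$. Let
\[
J=\re\big((1+\ii\ga)w\big)=\re w-\ga\im w .
\]
Since $(1+\ii\ga)k=\ii|k|^2$ and $\re Y>0$,
\begin{equation}\label{e J}
J'=n_j|k|^2\,\frac{(\ep_j-\ep)\im Y^2}{|\ep_j-Y^2|^2}\ge0 .
\end{equation}
In particular $Y(s')\ne n_j$, because otherwise $J$ would tend to $+\infty$ at $s'$. By (\ref{e cross}), it follows that $Y(s')>n_1>Y(s'')$ in the lower case and $Y(s')<n_2<Y(s'')$ in the upper case. So $\im w$ goes from $0$ to $\pi/2$, and
\begin{equation}\label{e Jend}
J(s')\ge\artanh\big(\lambda\, x(Y(s'))\big),\qquad J(s'')=\artanh\frac{x(Y(s''))}\lambda-\frac{\pi\ga}2 .
\end{equation}
The first relation is an equality when $Y(s')\notin I$. The lemma follows from (\ref{e J}) and (\ref{e Jend}). \qed

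\begin{lemma}\label{l order}
Let $\{\om,\ep\}$ be an admissible pair with $\ga>\ga_*$. Then $Y$ takes no values in $I$. The cavity is divided by points $0=s_0<\dots<s_M=L$ into half-turns $(s_j,s_{j+1})$, lower for even $j$ and upper for odd $j$, and $M\in\MM$. The numbers $x_j=x(Y(s_j))$ satisfy
\begin{equation}\label{e xj}
x_0=0,\qquad g(x_j)\le x_{j+1}<a,\qquad x_M=x_\infty .
\end{equation}
Moreover, $\ga\le\ga_M$, with equality only for the pair $\{\om_M,\ep^{[M]}\}$.
\end{lemma}

We call $M$ the \emph{order} of the pair.

For the proof, note that $\ga>\ga_*$ means $x_\infty<a$. Let $s_0$ be the last point at which $Y\in I$, and let $s_0=0$ if there is no such point. By (\ref{e cross}), the real values of $Y$ after $s_0$ lie alternately in $(0,n_1)$ and in $(n_2,\infty)$. By continuity of $Y$, they are taken at finitely many points $s_1<\dots<s_M=L$. Lemma \ref{l half} gives $x_{j+1}\ge g(x_j)$.

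If $x_j\ge a$ for some $j$, then $x_\infty=x_M\ge a$, which is false. In particular $x_0\neq\lambda$, so $s_0=0$ and $Y$ avoids $I$. The first half-turn is a lower one. Hence $Y(s_j)<n_1$ exactly for odd $j$, and $M\in\MM$. Finally, $x_\infty\ge g_\ga^M(0)$, that is, $\ga\le\ga_M$. If $\ga=\ga_M$, then equality holds in Lemma \ref{l half} on each half-turn. The half-turns are then quarter-wave layers with indices $n_1,n_2,\dots$, and $L=L_M$. \qed

\section{Layers of extremal cavities}\label{s lay}

Let $\{\om,\ep\}$ be an extremal pair, and let $E$ satisfy (\ref{e sw}). The function $\arg E$ is strictly increasing and has a finite limit at $0$. So the cavity consists of finitely many layers, and its interfaces are the points of $(0,L)$ at which $\arg E$ is a multiple of $\pi/2$.

The function $H^2-\ep E^2=E^2(Y^2-\ep)$ is constant in each layer and has real jumps at the interfaces. Therefore
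\begin{equation}\label{e h}
h=\im\big(E^2(Y^2-\ep)\big)
\end{equation}
is constant in the whole cavity. Further, in a layer of index $n$ the function $E(n+Y)=H+nE$ is a constant multiple of $e^{nks}$. For each subinterval $[s',s'']$ of the layer this gives
\begin{equation}\label{e thick}
n(s''-s')=\big[\arg E+\arg(n+Y)\big]_{s'}^{s''},\qquad\text{where } |\arg(n+Y)|<\pi/2 .
\end{equation}

\begin{lemma}\label{l width}
Let $(s',s'')$ be a layer of index $n$ between two interfaces of an extremal pair. Then
\[
\left|n(s''-s')-\frac\pi2\right|\le\frac2{\sinh(2n_1\ga s')} .
\]
\end{lemma}

Indeed, $(\ep|E|^2+|H|^2)^2=|H^2-\ep E^2|^2+4\ep P^2$. So (\ref{e P}) gives $P'\ge\ga(h^2+4\ep_1P^2)^{1/2}$, and hence $2n_1P\ge|h|\sinh(2n_1\ga s)$. At an interface $E^2$ is real, so $|h|=2P|\im Y|$. Thus
\begin{equation}\label{e imY}
n_1|\arg(n+Y)|\le|\im Y|\le\frac{n_1}{\sinh(2n_1\ga s)}\qquad\text{at every interface } s .
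\end{equation}
It remains to apply (\ref{e thick}), in which $\arg E$ increases by $\pi/2$. \qed

\medskip

The next lemma bounds the length of the cavity in terms of its order and of the delays $\eta_j$ with which it switches to $\ep_2$ in the upper half-turns.

\begin{lemma}\label{l length}
Let $\{\om,\ep\}$ be an extremal pair with $\ga>\ga_*$ and order $M$, and assume that $L\ge L_{M+1}$. Then each upper half-turn $(s_j,s_{j+1})$ contains exactly one interface $\sigma_j$, and $\ep=\ep_1$ in $(s_j,\sigma_j)$. The numbers $\eta_j=n_1(\sigma_j-s_j)$ lie in $(0,\pi/2)$, and
\begin{equation}\label{e length}
L<L_M+\frac\pi{2n_2}+\frac{1-\rho}{n_1}\sum_{j<M,\ j\text{ odd}}(\eta_j+\sin\eta_j).
\end{equation}
\end{lemma}

Let us prove this. By (\ref{e h}),
\begin{equation}\label{e h2}
h=(Y^2-\ep)\im E^2\ \text{ at } s_1,\dots,s_M,\qquad h=E^2\im Y^2\ \text{ at interfaces}.
\end{equation}
The factor $Y^2-\ep$ at $s_j$ is positive for even $j$ and negative for odd $j$. If $h=0$, the interfaces are exactly $s_1,\dots,s_{M-1}$. The cavity then consists of $M$ alternating quarter-wave layers, and $L\le L_M$, contrary to the assumption.

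So $h\neq0$. If $h>0$, then (\ref{e h2}) and (\ref{e sw}) show that near $s_j$, $j\ge1$, we have $\ep=\ep_2$ for even $j$ and $\ep=\ep_1$ for odd $j$. Since $\arg E$ increases, they also show that $\ep$ can only switch from $\ep_2$ to $\ep_1$ in a lower half-turn, and only from $\ep_1$ to $\ep_2$ in an upper one. If $h<0$, the roles of $\ep_1$ and $\ep_2$ are exchanged. In both cases each half-turn $(s_j,s_{j+1})$ contains exactly one interface $\sigma_j$, except that the first half-turn may contain none.

For $j\ge1$, define $\theta_j\in(0,\pi/2)$ by requiring that $\arg E(s_j)+\theta_j$ be a multiple of $\pi/2$. Let $n_-$ and $n_+$ be the indices before and after $\sigma_j$. By (\ref{e thick}),
\begin{equation}\label{e two}
\begin{aligned}
n_-(\sigma_j-s_j)&=\theta_j+\arg\big(n_-+Y(\sigma_j)\big),\\
n_+(s_{j+1}-\sigma_j)&=\pi/2-\theta_{j+1}-\arg\big(n_++Y(\sigma_j)\big).
\end{aligned}
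\end{equation}
Here $n_-(\sigma_j-s_j)<\pi/2$, because $Y$ is not real in $(s_j,\sigma_j]$. If $\sigma_0$ exists, (\ref{e two}) holds for $j=0$ too, with $\theta_0=\arg\sinh(n_-k\sigma_0)\in(0,\pi/2)$.

For fixed $j$, put $\phi(n)=|\arg(n+Y(\sigma_j))|$. This function is positive, decreasing and convex for $n\ge0$. In all cases (\ref{e two}) gives
\begin{equation}\label{e d}
s_{j+1}-s_j=\frac{\theta_j}{n_-}+\frac{\pi/2-\theta_{j+1}}{n_+}+R_j\sgn h,\qquad R_j=\frac{\phi(n_1)}{n_1}-\frac{\phi(n_2)}{n_2}>0 .
\end{equation}

\emph{Suppose that $h<0$.} Then $s_1\le\pi/(2n_1)+(\pi/2-\theta_1)/n_2$. This follows from (\ref{e d}) if $\sigma_0$ exists, and from $s_1=\pi/(2n_2)$ if it does not. Add to it (\ref{e d}) for $j=1,\dots,M-1$ and drop the terms $-R_j$. The numbers $\theta_1,\dots,\theta_{M-1}$ cancel, and we get $L<L_{M+1}$, contrary to the assumption. Hence $h>0$.

\emph{Consider a lower half-turn.} On $[\sigma_j,s_{j+1}]$ the product $E^2(Y^2-\ep_1)$ is constant and $\arg E^2$ increases by $\pi-2\theta_{j+1}$. The argument of $Y^2-\ep_1$ stays in $[-\pi,0)$ and ends at $-\pi$. So at $\sigma_j$
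\[
2\theta_{j+1}=|\arg(Y^2-\ep_1)|\ge|\arg Y^2|=2\phi(0).
\]
By convexity, $\phi(n_1)\le\rho\,\phi(n_2)+(1-\rho)\phi(0)$. Hence $R_j\le(1/n_1-1/n_2)\theta_{j+1}$, and (\ref{e d}) yields
\begin{equation}\label{e low}
s_{j+1}-s_j\le\frac\pi{2n_1}+\frac{\theta_j-\theta_{j+1}}{n_2}\qquad(j\text{ even}).
\end{equation}
If $\sigma_0$ does not exist, then $s_1=\pi/(2n_1)$, and (\ref{e low}) holds for $j=0$ with $\theta_0:=\theta_1$.

\emph{Consider an upper half-turn.} By (\ref{e two}), $\eta_j=\theta_j+\phi(n_1)$ and
\begin{equation}\label{e up}
s_{j+1}-s_j=\frac\pi{2n_2}+\frac{\theta_j-\theta_{j+1}}{n_2}+\frac{1-\rho}{n_1}\,\eta_j+\frac{\phi(n_1)-\phi(n_2)}{n_2}\qquad(j\text{ odd}).
\end{equation}
For $n\ge n_1$ we have $-\phi'(n)=|n+Y(\sigma_j)|^{-1}\sin\phi(n)\le n_1^{-1}\sin\eta_j$. So the last term of (\ref{e up}) is at most $(1-\rho)n_1^{-1}\sin\eta_j$. Summing (\ref{e low}) and (\ref{e up}) and using $\theta_0-\theta_M<\pi/2$, we obtain (\ref{e length}). \qed

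\section{Exact maximizers of the decay rate}\label{s exact}

A delay makes the inequality of Lemma \ref{l half} strict. We need a quantitative form of this fact. In the setting of Lemma \ref{l order}, put $u_j=u(x_j)$. By (\ref{e u}) and (\ref{e xj}),
\begin{equation}\label{e del}
\delta_j:=u_j-u_{j+1}/q\ge0,\qquad u_0=1,\qquad u_j\le q^j .
\end{equation}

\begin{lemma}\label{l loss}
Under the assumptions of Lemma \ref{l length}, for each odd $j<M$,
\[
\delta_j\ge b\,(1-q^j)\sin^2\eta_j,\qquad\text{where } b=\frac{q(1-\rho)(1-\rho q)}{\rho(1-q)} .
\]
\end{lemma}

To see this, take the functions $w$ and $J$ from the proof of Lemma \ref{l half} on $[s_j,s_{j+1}]$, and put $X=\lambda^{-1}\tanh J$. By (\ref{e J}) and (\ref{e Jend}), $X$ is nondecreasing, $X(s_j)=x_j>0$, and $X^+:=X(s_{j+1})$ satisfies $g(X^+)=x_{j+1}<a$. So $0<X<a$ and $\delta_j=u(x_j)-u(X^+)$.

On $(s_j,\sigma_j)$ we use the variable $\eta=n_1(s-s_j)$. There $Y=n_2\tanh w=n_1\tanh(\xi+k\eta)$ with a real constant $\xi$. These two representations give
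\[
2n_2\re Y=|\ep_2-Y^2|\sinh(2\re w),\qquad 2n_1\im Y=|\ep_1-Y^2|\sin2\eta .
\]
Substituting into (\ref{e J}), we get
\begin{equation}\label{e dX}
\frac{\dd\ln X}{\dd\eta}=\frac{2}{\sinh 2J}\,\frac{\dd J}{\dd\eta}=\frac{1-\rho^2}{\rho^2}\,\frac{\sinh(2\re w)}{\sinh2J}\,|k|^2|V|\sin2\eta,
\end{equation}
where
\[
V=\frac{\ep_1-Y^2}{\ep_2-Y^2}=1-(1-\rho^2)\cosh^2w .
\]
The ratio of hyperbolic sines in (\ref{e dX}) is at least $1$, because $\re w\ge J>0$. To estimate $V$, note that $w=J+k\im w$ and that, for fixed $J$ and $0\le\tau\le\pi/2$,
\[
\partial_\tau\re\big((1+\ii\ga)\cosh^2(J+k\tau)\big)=-|k|^2\cosh(2J+2\ga\tau)\sin2\tau\le0 .
\]
Consequently,
\[
|k||V|\ge\re\big((1+\ii\ga)V\big)\ge1-(1-\rho^2)\cosh^2J=\rho\,\frac{\rho-X^2}{1-\rho X^2}\ge\rho q .
\]
Since $|k|\ge1$, integration of (\ref{e dX}) gives $\ln(X^+/x_j)\ge\rho^{-1}(1-\rho^2)\,q\sin^2\eta_j$.

By (\ref{e u}) and (\ref{e a}), for $0<x<a$,
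\[
\frac{\dd\ln(1-u)}{\dd\ln x}=\frac1{1+ax}\ge\frac1{1+a^2}=\frac{1-\rho q}{(1+\rho)(1-q)} .
\]
Therefore
\[
\frac{\delta_j}{1-u_j}\ge\ln\frac{1-u(X^+)}{1-u_j}\ge b\sin^2\eta_j ,
\]
and it remains to use $u_j\le q^j$. \qed

\medskip

We can now prove the main result.

\begin{theorem}\label{t exact}
Assume (\ref{e mis}) and let $m\in\MM$. Then every admissible pair $\{\alpha-\ii\beta,\ep\}$ with $\alpha\ge\alpha_m$ satisfies
\[
\beta\le\ga_m\alpha ,
\]
and equality holds only for the pair $\{\om_m,\ep^{[m]}\}$. In particular, $\beta_{\max}(\alpha_m)=\ga_m\alpha_m$, and the quarter-wave stack $\ep^{[m]}$ is the only cavity that attains this value. If $m$ is the smallest element of $\MM$, the condition $\alpha\ge\alpha_m$ can be replaced by $\alpha>0$.
\end{theorem}

The last statement follows from Lemma \ref{l order}, since the sequence $\ga_m$ is strictly decreasing. Together with Lemma \ref{l Ka}, it shows that $\beta_{\max}(\alpha)$ is finite and attained whenever $\alpha>0$ is the frequency of some admissible pair.

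Let $m\in\MM$ be arbitrary, and suppose that some admissible pair has $\alpha\ge\alpha_m$ and $\ga\ge\ga_m$. It suffices to show that every pair attaining $\beta_{\max}(\alpha)$ is $\{\om_m,\ep^{[m]}\}$, because the original pair then attains $\beta_{\max}(\alpha)$ too. Such a maximizing pair is extremal by Lemma \ref{l Ka}, and it has $L\ge L_m$ and $\ga\ge\ga_m$. Let $M$ be its order. Lemma \ref{l order} gives $\ga_m\le\ga\le\ga_M$, so $M\le m$. If $M=m$, the same lemma finishes the proof.

Assume that $m=M+2K$ with an integer $K\ge1$. Then Lemmas \ref{l length} and \ref{l loss} apply. Since $\ga\ge\ga_m$, we have $x_\infty\le g^m(0)$, that is, $u_M\ge q^m$. By (\ref{e del}),
\[
\sum_{j=0}^{M-1}q^{-j}\delta_j=1-q^{-M}u_M\le1-q^{2K}\le K(1-q^2).
\]
Let $S$ be the sum of $\sin\eta_j$ over odd $j<M$. Lemma \ref{l loss} and the Cauchy--Schwarz inequality give
\[
S^2\le\frac{K(1-q^2)}b\sum_{p=0}^\infty\frac{q^{2p+1}}{1-q^{2p+1}} .
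\]
By the inequality of arithmetic and geometric means, $1-q^{2p+1}\ge(1-q)(2p+1)q^p$. Also,
\[
\sum_{p=0}^\infty\frac{q^p}{2p+1}\le(1-q)^{-1/3},
\]
since both power series start with $1$ and the ratios of their consecutive coefficients satisfy $\frac{2p+1}{2p+3}\le\frac{p+1/3}{p+1}$. Hence
\[
(1-\rho)^2S^2\le K\,\frac{\rho(1-\rho)}{1-\rho q}\,(1+q)(1-q)^{2/3}.
\]
Next,
\[
1-\rho q=(1-\rho)+\rho(1-q)\ge2\sqrt{\rho(1-\rho)(1-q)}\ge4\rho(1-\rho)\sqrt{1-q} .
\]
The function $(1+q)(1-q)^{1/6}$ has its maximum at $q=5/7$, and this maximum is less than $1.44$. So
\[
(1-\rho)^2S^2\le\frac K4(1+q)(1-q)^{1/6}<0.36\,K .
\]
As $\eta_j\le\frac\pi2\sin\eta_j$, we conclude that
\[
(1-\rho)\sum_{j<M,\ j\text{ odd}}(\eta_j+\sin\eta_j)\le0.6\left(1+\frac\pi2\right)\sqrt K<\frac{\pi K}2 .
\]
Now (\ref{e length}) gives
\[
L<L_M+\frac\pi{2n_2}+\frac{\pi K}{2n_1}\le L_{M+2K}=L_m .
\]
This contradicts $L\ge L_m$ and proves the theorem. \qed

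\medskip

Without (\ref{e mis}) there is no such bound. \emph{If $\ep_1\le\ep_\infty\le\ep_2$, then $\beta_{\max}(\alpha)=\infty$ for all $\alpha>\pi/(ln_\infty)$.} Indeed, if $n_\infty<n_2$, take a quarter-wave layer of index $n_\infty/t$. If $n_\infty=n_2$, take two quarter-wave layers of index $n_\infty\tanh\pi\ga$. For all large $\ga$ these layers are admissible, fit into the cavity, and take $Y$ from $\infty$ to $n_\infty$. The rest of the cavity can be filled with the outer medium.

\section{QN eigenvalues of high frequency}\label{s high}

In this section $C$ and $c$ denote positive constants that depend only on $n_1,n_2,n_\infty$ and may change from line to line. We write $\ln^+=\max\{\ln,0\}$ and, with $q_*$ from (\ref{e star}),
\[
\Lambda=\frac{4n_1n_2}{\pi(n_1+n_2)}\,\ln\frac1{q_*} .
\]
Then $c\,q_*^m\le e^{-\Lambda L_m}\le Cq_*^m$ for all $m$.

\begin{lemma}\label{l steer}
Let $0<\ga<\ga_*$, and let $\re Y_0>0$ or $Y_0=\infty$. On any interval of length at least
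\[
T(\ga)=C+C\ln^+\frac1\ga+\frac1\Lambda\ln^+\frac1{\ga_*-\ga}
\]
there is a permittivity with values in $[\ep_1,\ep_2]$ for which the equation $Y'=k(\ep-Y^2)$ takes $Y_0$ to $n_\infty$.
\end{lemma}

We first bring $Y$ to $I$. A layer of thickness at most $\pi/(2n_1)$ brings it to a value $y\in(0,\infty]$. If $y>n_2$ we apply $f_{n_2}$, and if $y<n_1$ we apply $f_{n_1}$. In these two cases, respectively,
\[
\max\{tn_2,\ \ep_2/y\}\le f_{n_2}(y)<n_2,\qquad n_1<f_{n_1}(y)\le\min\{n_1/t,\ \ep_1/y\}.
\]
So the new value either lies in $I$ or has $x\ge\max\{t,x(y)/\rho\}$. After at most $C+C\ln^+(1/\ga)$ such steps we reach a point $y_0\in I$.

Take $N\in\MM$, $N\ge2$, such that $g_\ga^{N-1}(\lambda)\le x_\infty$. Starting from $y_0$, apply $N$ quarter-wave layers with indices $n_1,n_2,n_1,\dots$. We have $f_{n_1}(y_0)\le n_1$. So by (\ref{e fg}) the final value lies on the same side of $I$ as $n_\infty$, and at least as far from $I$.

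Now move the indices continuously to $y_0$, one after another and beginning with the first, so that all layers remain quarter-wave. The final value stays real, varies continuously, and ends at $y_0$. At some stage it equals $n_\infty$. At this stage the initial layers of index $y_0$ can be removed, since they do not change $Y$. The remaining layers have total thickness at most $L_N+\pi/(2n_1)$. Any greater length is obtained by putting a layer of index $y_0$ in front of them.

It remains to choose $N$. By monotonicity and concavity of $g$, and because $\partial_\ga g\ge c$ for $0\le\ga\le\ga_*$ and $0\le x\le\lambda$,
\[
g_\ga^{N-1}(\lambda)\le g_\ga\big(g_{\ga_*}^{N-2}(\lambda)\big)\le g_{\ga_*}^{N-1}(\lambda)-c(\ga_*-\ga)\le x_\infty+q_*^{N-1}-c(\ga_*-\ga).
\]
So $N$ can be chosen with $L_N\le C+\Lambda^{-1}\ln^+\frac1{\ga_*-\ga}$. \qed

\begin{theorem}\label{t asym}
Assume (\ref{e mis}), and let $\alpha l$ be sufficiently large. Then
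\begin{equation}\label{e asym}
\left|\,\beta_{\max}(\alpha)-\frac\alpha\pi\Big|\ln\frac{r_2}{r_1}\Big|\,\right|\le C\alpha\, e^{-\Lambda l\alpha}.
\end{equation}
The remainder is sharp: $\beta_{\max}(\alpha)-\ga_*\alpha\ge c\,\alpha e^{-\Lambda l\alpha}$ for $\alpha=\alpha_m$, $m\in\MM$. Moreover,
\begin{equation}\label{e fill}
\alpha-\ii\beta\in\Sigma\qquad\text{whenever}\qquad e^{-cl\alpha}\le\beta/\alpha\le\ga_*-Ce^{-\Lambda l\alpha}.
\end{equation}
\end{theorem}

For suitable constants, the inequalities in (\ref{e fill}) imply $T(\ga)\le\alpha l$. This is seen by treating $\ga\le\ga_*/2$ and $\ga>\ga_*/2$ separately. So Lemma \ref{l steer} with $Y_0=\infty$ proves (\ref{e fill}), and with it the lower bound on $\beta_{\max}$ in (\ref{e asym}).

By (\ref{e u}), equation (\ref{e gam}) can be written as
\[
\frac{a(\ga_m)-a(\ga_*)}{a(\ga_m)\big(1+a(\ga_m)x_\infty\big)}=q(\ga_m)^m .
\]
Since $a'>0$, the left-hand side is comparable with $\ga_m-\ga_*$. As $q(\ga_m)<q_*$, we get $\ga_m-\ga_*\le Cq_*^m$. This in turn implies $(q(\ga_m)/q_*)^m\to1$, so $\ga_m-\ga_*\ge c\,q_*^m$. The remaining statements follow from Theorem \ref{t exact}, applied with $m\in\MM$ such that $\alpha_m\le\alpha<\alpha_{m+2}$. \qed

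\medskip

Theorem \ref{t asym} and Lemma \ref{l width} also describe the maximizers at every high frequency. Their inner layers differ from quarter-wave layers by amounts that decrease exponentially with the number of wavelengths from the mirror, uniformly in $\alpha$.

The last theorem compares the nonlinear spectrum with the spectrum of one cavity. In part (ii), the family of admissible cavities carries the $L^1$-metric, in which it is complete.

\begin{theorem}\label{t rays}
Assume (\ref{e mis}).
\begin{itemize}
\item[(i)] For any sequence of extremal pairs with $\alpha\to\infty$, and in particular for any such sequence of local extremizers, the only possible limit points of $\beta/\alpha$ are $0$ and $\ga_*$.
\item[(ii)] For each admissible cavity, the limit points of $\beta/\alpha$ along its QN eigenvalues with $\alpha\to\infty$ lie in $[0,\ga_*]$. For all cavities in a dense $G_\delta$ set, they fill $[0,\ga_*]$.
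\end{itemize}
\end{theorem}

We start with (i). By Theorem \ref{t exact}, $\beta/\alpha$ is bounded. Pass to a subsequence along which $\beta/\alpha\to\ga>0$ and the last layer has a fixed index. To be definite, let this index be $n_1$. In the other case the roles of $n_1$ and $n_2$, and those of $\nu/a$ and $\nu a$, are exchanged. Below, $f_n$ and $a$ correspond to the limit $\ga$.

By (\ref{e thick}), each layer has thickness at most $3\pi/(2n_1)$, while $L\to\infty$. Let $\sigma$ be the last interface and fix $N$. By Lemma \ref{l width} and (\ref{e imY}), the $2N$ layers that precede $\sigma$ tend to quarter-wave layers, and $\im Y\to0$ at their ends. So every limit point of $Y(\sigma)$ on the Riemann sphere lies in $(f_{n_2}\circ f_{n_1})^N([0,\infty])$. By (\ref{e fg}) and (\ref{e u}), these sets shrink to the point $\nu/a$ as $N\to\infty$. Thus $Y(\sigma)\to\nu/a$.

By (\ref{e thick}), the last layer has thickness at most $\pi/(2n_1)+o(1)$. In the limit it takes the real value $\nu/a\ne n_1$ to the real value $n_\infty$. So any limit point of its thickness is $0$ or $\pi/(2n_1)$, and $n_\infty$ equals $\nu/a$ or $\nu a$. In both cases $x_\infty=a(\ga)$, that is, $\ga=\ga_*$.

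The first statement of (ii) follows from Theorem \ref{t exact}. For the second, take an open interval $U\subset(0,\ga_*)$ with rational ends and a positive integer $N$. Consider the set of admissible cavities that have a QN eigenvalue with $\alpha>N$ and $\beta/\alpha\in U$. This set is open by Hurwitz's theorem, since $F(z;\ep)$ is continuous in $\ep\in L^1$, locally uniformly in $z$.

It is also dense. Given a cavity, a number $\ga\in U$ and a large $\alpha$, we use Lemma \ref{l steer} to change the cavity next to its open end so that $\alpha(1-\ii\ga)$ becomes a QN eigenvalue. In the original units the changed part has length $T(\ga)/\alpha$, which tends to $0$ as $\alpha\to\infty$. (Fine structures concentrated near a point were used to trap high-frequency waves in \cite{CaZ02}.) By Baire's theorem, the intersection of these sets over all $U$ and $N$ is a dense $G_\delta$ set. \qed

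\section{Conclusions}

When the outer permittivity lies outside the admissible range, the oscillating modes of a one-sided 1-D cavity cannot have arbitrarily small Q-factors. At each frequency $\alpha_m$, $m\in\MM$, the least Q-factor is $1/(2\ga_m)$. Among all admissible cavities it is attained only by the stack of $m$ quarter-wave layers that begins with the lower index at the mirror, and the same number bounds $Q$ from below at all higher frequencies.

As the frequency grows, the least Q-factor converges exponentially fast to $\pi/(2|\ln(r_2/r_1)|)$. The set of admissible QN eigenvalues of positive frequency is thus asymptotically a sector, and the solutions of the nonlinear eigenvalue problem gather along its two sides. Between the frequencies $\alpha_m$ we have determined $\beta_{\max}$ and the maximizing cavities only asymptotically. We have not decided whether the maximizer is unique there.

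\end{document}
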